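# A Short Proof of the Impulsive Frequency-Domain Description of Reset Control Systems in Periodic Steady State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loop-shaping with reset controllers requires the harmonics of the closed-loop error. Buitenhuis, Saikumar and HosseinNia expressed these as the base-linear response plus one describing-function term per pair of resets. This work derives their theorem from one observation: over a period, the integrated derivative and the jumps of a periodic function cancel. A short matrix identity then gives the describing-function form. As in the original, the base-linear loop is stable, the reference is sinusoidal, and the steady state is half-wave symmetric with finitely many resets per period. The proof uses no impulse trains and never solves the flow between resets. The accompanying analytical approximation is also recovered, after two printed factors are corrected. For zero-crossing resets, and when the inverses in that formula exist, it is given an error bound and a variant that is exact for two resets per period.

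## 1 Introduction

Precision motion systems are mostly tuned by loop-shaping, in which linear controllers face a trade-off between gain and phase. Reset control, which began with the Clegg integrator [3], relaxes this trade-off. It also generates harmonics. In open loop these are given by the Describing Function (DF) [5] and the Higher-Order Sinusoidal Input Describing Functions (HOSIDFs) [8]. In closed loop they return to the reset element, whose input is then no longer sinusoidal.

Buitenhuis, Saikumar and HosseinNia [2] treated the closed loop by viewing resets as impulses, an idea going back to [7]. Their main result [2, Theorem 7] writes the steady-state error exactly in terms of the base-linear system, the reset instants and the controller states at those instants. An analytical approximation called $\delta$-CL [2, Theorem 8] follows by keeping two resets per period and assuming a small shift of the reset instants.

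The proof in [2] constructs, for each pair of closed-loop resets, a virtual open-loop experiment with the same impulses. This work shows that the construction is unnecessary. Under the steady-state hypothesis of [2], each harmonic satisfies a linear equation that can be read from the system equations. The device is the classical rule for the Fourier coefficients of a derivative in the presence of jumps. The contribution is the shorter derivation; the description itself is due to [2].

Section 2 fixes the setting and Section 3 reviews the existing methods. Section 4 contains the whole proof of the main theorem. Section 5 treats $\delta$-CL, Section 6 checks the formulas on two examples, and Section 7 concludes.

## 2 Preliminaries on Reset Control

### 2.1 Reset control

**Definition 1** (Reset Controller (RC)). An RC with scalar input $q$, scalar output $z$ and set of reset instants $t_R$ obeys
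$$
\dot x=A_Rx+B_Rq\ \ (t\notin t_R),\qquad x(t^+)=A_\rho x(t)\ \ (t\in t_R),\qquad z=C_Rx+D_Rq .
$$
Signals are left-continuous, so $x(t)$ is the value before a reset. Write $J\triangleq I-A_\rho$.

**Definition 2** (Reset Control System (RCS)). The RC is placed in the well-posed loop $e=r-Gz$, $q=Ke$, with proper SISO linear systems $K$ and $G$. Collecting all states in $x_{cl}$ gives
$$
\begin{aligned}
\dot x_{cl}&=A_{cl}x_{cl}+B_{cl}r &&(t\notin t_R), &\qquad e&=C_ex_{cl}+D_er,\\
x_{cl}(t^+)&=x_{cl}(t)-NJx(t) &&(t\in t_R), & q&=C_qx_{cl}+D_qr,
\end{aligned}\tag{1}
$$
where $N=[\,0\ \ I\,]^T$ selects the RC states, $x=N^Tx_{cl}$.

**Definition 3** (Base-Linear System (BLS)). The BLS is (1) without resets. With $R_L(s)\triangleq C_R(sI-A_R)^{-1}B_R+D_R$, let
$$
S_L\triangleq(1+GR_LK)^{-1},\qquad F(s)\triangleq S_L(s)G(s)C_R(sI-A_R)^{-1}.
$$

Add an input $w$ to the equation for $\dot x$ in the BLS. In transfer-function notation, $z=R_LKe+C_R(sI-A_R)^{-1}w$, so $e=S_Lr-Fw$. In (1) this input enters as $Nw$. Hence
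$$
C_e(sI-A_{cl})^{-1}B_{cl}+D_e=S_L(s),\qquad C_e(sI-A_{cl})^{-1}N=-F(s).\tag{2}
$$
Products such as $S_LG$ are reduced as rational functions before they are evaluated.

### 2.2 Steady state

**Assumption 1** (Periodic steady state). Let $\omega>0$ and $h\triangleq\pi/\omega$. The matrix $A_{cl}$ is Hurwitz and $r(t)=\mathrm{Im}(R_I\mathrm e^{j\omega t})$. The solution considered satisfies $x_{cl}(t+h)=-x_{cl}(t)$. The set $t_R$ is $h$-periodic, and $t_\rho\triangleq t_R\cap[0,h)$ is finite.

**Remark 1.** Assumption 1 holds for every system covered by [2, Theorem 7]. That theorem concerns systems satisfying [2, Theorem 5], which is quoted from [4]. For these, the $\mathcal H_\beta$ stability condition holds, which makes $A_{cl}$ Hurwitz. Their steady state is $2h$-periodic without even harmonics, which is the sign symmetry above, and their reset instants are $h$-periodic. Beating and Zeno behaviour are excluded throughout [2]. The existence of the steady state is thus a hypothesis of the theorem, and it is not reproved here.

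For a signal with $f(t+h)=-f(t)$ and odd $n\ge1$, the $n$-th harmonic is
$$
f_n\triangleq\frac{2j}{h}\int_0^hf(t)\,\mathrm e^{-jn\omega t}\,\mathrm dt .
$$
The even harmonics vanish, and the Fourier series of $f$ is $\sum_{n\text{ odd}}\mathrm{Im}(f_n\mathrm e^{jn\omega t})$. In particular, $r_1=R_I$ and $r_n=0$ for $n>1$.

The only external result used in the proofs is the Dirichlet–Jordan theorem [12, Ch. II, §8]. The Fourier series of a periodic function of bounded variation converges at each point to the mean of its one-sided limits. The convergence is uniform if the function is continuous.

## 3 Frequency-domain describing methods

### 3.1 Impulse HOSIDF

The following notation is needed to state the theorem of [2].

**Definition 4** (Impulse HOSIDF [2]). Let $V\triangleq\mathrm e^{A_Rh}$, $\Delta\triangleq I+V$, $\Delta_R\triangleq I+A_\rho V$ and $\Lambda\triangleq\omega^2I+A_R^2$. Provided the inverses exist, set
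$$
\begin{aligned}
\theta_D&\triangleq-\frac{2\omega^2}{\pi}\,\Delta\left(\Delta_R^{-1}A_\rho\Delta-I\right)\Lambda^{-1},\\
\zeta&\triangleq\omega^{-1}\Lambda\left(I+(I+VA_\rho)^{-1}VJ\right)^{-1},\\
R^\star_{DF,n}(\omega,B^\star)&\triangleq C_R(jn\omega I-A_R)^{-1}j\theta_DB^\star\qquad(n\text{ odd}).
\end{aligned}
$$
A reset at $t_k$ is assigned the input matrix $B^\star=\zeta x(t_k)$. Its virtual input is the unit sinusoid that descends through zero at $t_k$. As usual for HOSIDFs, the phase of this input is multiplied by $n$ in the $n$-th harmonic:
$$
Q_n^\star(t_k)\triangleq\mathrm e^{jn(\pi-\omega t_k)} .
$$

The proof in [2] first models resets by Dirac impulses, closes the loop in the Laplace domain and regroups the impulses into periodic trains. It then computes the open-loop steady state at a reset and inverts that formula to find $\zeta$. Last, it identifies the response to each train through the open-loop HOSIDF theorem.

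### 3.2 Other closed-loop methods

Dastjerdi et al. [4, Theorem 2] obtain exact harmonics for strictly proper plants. They solve the flow on each interval between resets and integrate the pieces. Their formula contains the full closed-loop state and one matrix exponential per interval, so further reduction is needed to reach the description of [2].

Zhang, Kaczmarek and HosseinNia [11] use filtered pulses, building on the open-loop square-wave model of [6]. They assume one resetting state and two resets per period, triggered by the first harmonic. Zhang and HosseinNia [10, Lemma 2] give a sum over reset instants for the trigger signal, which is the closest in form to (5) below. It is stated for one resetting state, assuming that the trajectory equals that of the BLS until the first reset of a cycle.

Table 1 compares the derivations that allow general reset matrices and reset patterns.

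**Table 1.** Ingredients used to derive the exact closed-loop harmonics.

| | [2] | [4] | Section 4 |
|---|---|---|---|
| Transforms of impulse trains | Yes | No | No |
| Open-loop HOSIDF theorem | Yes | No | No |
| Solution of the flow between resets | Yes | Yes | No |

## 4 Periodic results

### 4.1 Two identities

**Lemma 1** (Jump balance). *Under Assumption 1, for odd $n$,*
$$
(jn\omega I-A_{cl})\,x_{cl,n}=B_{cl}r_n-\frac{2j}{h}NJ\sum_{t_k\in t_\rho}x(t_k)\,\mathrm e^{-jn\omega t_k}.\tag{3}
$$

*Proof.* Both factors of $x_{cl}(t)\mathrm e^{-jn\omega t}$ change sign after time $h$, so the product is $h$-periodic. Its integrated derivative and its jumps over $[0,h)$ therefore sum to zero. By (1) this reads
$$
\int_0^h\big((A_{cl}-jn\omega I)x_{cl}+B_{cl}r\big)\mathrm e^{-jn\omega t}\,\mathrm dt-\sum_{t_k\in t_\rho}NJx(t_k)\,\mathrm e^{-jn\omega t_k}=0 .
$$
Multiply by $2j/h$. ∎

**Lemma 2** (Cancellation). *If the inverses in Definition 4 exist, then*
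$$
\theta_D\,\zeta=\frac2h\,J.\tag{4}
$$

*Proof.* Let $U=V\Delta_R^{-1}$. Since $(I+VA_\rho)V=V\Delta_R$, also $U=(I+VA_\rho)^{-1}V$, so $\zeta^{-1}=\omega(I+UJ)\Lambda^{-1}$. Using $A_\rho\Delta-\Delta_R=-J$ and then $\Delta=\Delta_R+JV$,
$$
\frac{\pi}{2\omega^2}\,\theta_D=\Delta\Delta_R^{-1}J\Lambda^{-1}=(I+JU)J\Lambda^{-1}=J(I+UJ)\Lambda^{-1}=\frac1\omega J\zeta^{-1}.
$$
As $\omega/\pi=1/h$, this is (4). ∎

### 4.2 Closed-loop frequency-domain description

**Theorem 1** (HOSIDF analysis in closed loop; cf. [2, Theorem 7]). *Under Assumption 1, the even harmonics of $e$ vanish and the odd ones are*
$$
e_n=S_L(jn\omega)r_n+\frac{2j}{h}F(jn\omega)J\sum_{t_k\in t_\rho}x(t_k)\,\mathrm e^{-jn\omega t_k}.\tag{5}
$$
*Whenever the Impulse HOSIDF is defined, this equals*
$$
e_n=S_L(jn\omega)r_n-(S_LG)(jn\omega)\sum_{t_k\in t_\rho}R^\star_{DF,n}\big(\omega,\zeta x(t_k)\big)\,Q^\star_n(t_k).\tag{6}
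$$
*The series $\sum_{n\text{ odd}}\mathrm{Im}(e_n\mathrm e^{jn\omega t})$ converges to $\tfrac12(e(t)+e(t^+))$ for every $t$. If $e$ is continuous, it converges to $e$ uniformly.*

*Proof.* The even harmonics vanish because $e(t+h)=-e(t)$. Since $A_{cl}$ is Hurwitz, (3) can be solved for $x_{cl,n}$. Inserting the solution in $e_n=C_ex_{cl,n}+D_er_n$ and using (2) gives (5).

For odd $n$, $Q_n^\star(t_k)=-\mathrm e^{-jn\omega t_k}$. By (4),
$$
(S_LG)(jn\omega)\,R^\star_{DF,n}\big(\omega,\zeta x(t_k)\big)=\frac{2j}{h}F(jn\omega)Jx(t_k),
$$
so (5) and (6) agree term by term.

Finally, $e$ is piecewise continuously differentiable with finitely many pieces per period. It thus has bounded variation, and the Dirichlet–Jordan theorem applies. ∎

**Remark 2.** Replacing $t_k$ by $t_k+h$ changes the signs of both $x(t_k)$ and $Q_n^\star(t_k)$. Either reset of a pair may therefore be used in (6). Choosing the descending crossing and summing over $n$ gives equation (27) of [2].

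**Remark 3.** The proof uses neither the reset law nor any structure of $A_\rho$. It therefore also covers time-regularized systems that satisfy Assumption 1. Formula (5) needs none of the inverses in Definition 4.

## 5 Analytical solution

To evaluate (5), the reset instants and states are needed. For one pair of resets they follow by matching the two ends of a half period. Such matching is classical for relay systems [9] and is used for reset systems in [1,4]. Subtracting the BLS steady state first is taken from [2,6].

Write $(KS_L)(j\omega)R_I=a\,\mathrm e^{j\varphi}$ with $a\ge0$, and define
$$
P\triangleq-(I+\mathrm e^{A_{cl}h})^{-1}\mathrm e^{A_{cl}h}=\sum_{p\ge1}(-1)^p\mathrm e^{A_{cl}ph},\qquad W_Q\triangleq C_qPNJ,\qquad W_H\triangleq-N^TPNJ .
$$
The series converges because $A_{cl}$ is Hurwitz. Reading off $q$ and $x$ instead of $e$ in the derivation of (2) gives
$$
\begin{aligned}
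C_q(sI-A_{cl})^{-1}NJ&=-KFJ=Q_\delta,\\
-N^T(sI-A_{cl})^{-1}NJ&=-(sI-A_R)^{-1}(J+B_RQ_\delta)=H,
\end{aligned}
$$
where $Q_\delta$ and $H$ are the transfer functions so named in [2]. Thus $W_Q$ and $W_H$ are the two alternating series of impulse-response samples in [2, Section 6].

If $a>0$ and the inverses exist, set
$$
M\triangleq I+\Lambda^{-1}A_RB_RW_Q-W_H,\qquad \hat x\triangleq a\omega M^{-1}\Lambda^{-1}B_R,\qquad \kappa\triangleq W_Q\hat x/a.\tag{7}
$$
A reset with state $v$ at a time given by $\omega t+\varphi+\psi=\pi$ contributes to (5) the term
$$
E_{\delta,n}(v,\psi)\triangleq-\frac{2j}{h}F(jn\omega)Jv\,\mathrm e^{jn(\varphi+\psi)} .
$$
By Lemma 2 this equals $-(S_LG)(jn\omega)R^\star_{DF,n}(\omega,\zeta v)\,\mathrm e^{jn(\varphi+\psi)}$ whenever the latter is defined. For $|\kappa|\le1$, the approximation derived in [2, Theorem 8] is therefore
$$
E_{\delta\text{-}CL,n}\triangleq S_L(jn\omega)r_n+E_{\delta,n}(\hat x,\arcsin\kappa).\tag{8}
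$$

**Remark 4** (Two corrections). The statements printed in [2] contain two factors that their proofs do not produce. Both are omitted in (7) and (8).

- The formula for the reset state has $0.5\,W_H$ in place of $W_H$. Example 2 shows that this is incorrect.
- The factor $\Psi$ in Theorem 8 has modulus $a$ instead of $1$. Since $\hat x$ already contains $a$, the impulse term would be quadratic in the reference amplitude. Solutions with zero-crossing resets scale linearly with that amplitude.

**Theorem 2** (Analytical solution; cf. [2, Theorem 8]). *Let Assumption 1 hold, let $a>0$, and let $\Lambda$ and $M$ be invertible. Let $t_*$ be a reset instant with $q(t_*)=0$, and let*
$$
\varepsilon\triangleq\sum_{t_k\in t_R\cap(t_*,\,t_*+h)}\|Jx(t_k)\|
$$
*be the total size of the other resets in a half period. Put $\Phi\triangleq\arctan\kappa$. Then, for odd $n$,*
$$
e_n=S_L(jn\omega)r_n+E_{\delta,n}(\hat x\cos\Phi,\Phi)+O(\varepsilon).\tag{9}
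$$
*If also $|\kappa|\le1$, then*
$$
|e_n-E_{\delta\text{-}CL,n}|\le\left(\tfrac12\kappa^2+n|\kappa|^3\right)\big|E_{\delta,n}(\hat x,\arcsin\kappa)\big|+O(\varepsilon).\tag{10}
$$
*Here $O(\varepsilon)$ is bounded by $c\,\varepsilon$, with $c$ depending only on the system matrices, $\omega$ and $R_I$. In particular, (9) is exact if there are two resets per period.*

*Proof.* Define $\psi$ by $\omega t_*+\varphi+\psi=\pi$. Shifting $t_*$ by a multiple of $h$ preserves $\varepsilon$ and $q(t_*)=0$, so assume $|\psi-\Phi|\le\pi/2$. Write $v=x(t_*)$.

Let $d$ be $x_{cl}$ minus the sinusoidal steady state of the BLS. It obeys $\dot d=A_{cl}d$ between resets, has the jumps of $x_{cl}$, and changes sign after time $h$. Hence
$$
-d(t_*)=\mathrm e^{A_{cl}h}\big(d(t_*)-NJv\big)+O(\varepsilon),\qquad\text{so}\qquad d(t_*)=-PNJv+O(\varepsilon).
$$
At $t_*$ the BLS has $q=a\sin\psi$. Because $(j\omega I-A_R)^{-1}=-\Lambda^{-1}(j\omega I+A_R)$, its RC state is $a\Lambda^{-1}(\omega\cos\psi\,I-\sin\psi\,A_R)B_R$. Adding $C_qd(t_*)$ and $N^Td(t_*)$ to these two values gives
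$$
\begin{aligned}
0&=a\sin\psi-W_Qv+O(\varepsilon),\\
v&=a\omega\Lambda^{-1}B_R\cos\psi-\Lambda^{-1}A_RB_R\,a\sin\psi+W_Hv+O(\varepsilon).
\end{aligned}
$$
Eliminating $a\sin\psi$ from the second equation yields $v=\hat x\cos\psi+O(\varepsilon)$. The first then becomes $\sin\psi-\kappa\cos\psi=O(\varepsilon)$, and multiplying by $\cos\Phi$ gives $\sin(\psi-\Phi)=O(\varepsilon)$. As $|\psi-\Phi|\le\pi/2$,
$$
\psi=\Phi+O(\varepsilon),\qquad v=\hat x\cos\Phi+O(\varepsilon).
$$
Insert these values in (5). The resulting error, including the terms of the other resets, is $O(n\|F(jn\omega)\|\varepsilon)$. By (2), $F$ is stable and strictly proper, so $n\|F(jn\omega)\|$ is bounded. This proves (9).

The impulse terms of (8) and (9) differ in modulus by $|E_{\delta,n}(\hat x,\arcsin\kappa)|$ times
$$
\left|\cos\Phi\,\mathrm e^{jn\Phi}-\mathrm e^{jn\arcsin\kappa}\right|\le(1-\cos\Phi)+n\,|\arcsin\kappa-\arctan\kappa| .
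$$
Here $1-\cos\Phi=1-(1+\kappa^2)^{-1/2}\le\kappa^2/2$. For $0\le\kappa\le1$,
$$
\kappa-\tfrac13\kappa^3\le\arctan\kappa\le\arcsin\kappa\le\kappa+\left(\tfrac\pi2-1\right)\kappa^3,
$$
where the last step uses that the Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. Both functions are odd, so $|\arcsin\kappa-\arctan\kappa|\le|\kappa|^3$ for $|\kappa|\le1$. This proves (10). ∎

**Remark 5.** The two terms in (10) quantify Assumptions 4 and 1 of [2], namely a small shift of the reset instant and negligible additional resets. Assumption 3 of [2] ensures that the arcsine exists and is not needed for (9). Assumption 2 of [2], on the crossing direction, is not needed at all. Theorem 2 describes a given steady state and does not decide how many resets it has.

## 6 Validation

Both examples use $r(t)=\sin t$ and $A_\rho=0$, and can be solved by hand.

**Example 1** (Clegg integrator in closed loop). Take $K=G=1$, $A_R=D_R=0$ and $B_R=C_R=1$, with time regularization allowing one reset per half period. The BLS state is $x_L(t)=(\sin t-\cos t)/2$. On $(t_*,t_*+\pi]$,
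$$
x(t)=x_L(t)-x_L(t_*)\,\mathrm e^{-(t-t_*)} .
$$
Symmetry and the reset condition require $x(t_*)=(1+\mathrm e^{-\pi})x_L(t_*)=\sin t_*$. Hence $\tan t_*=-(1+\mathrm e^{-\pi})/(1-\mathrm e^{-\pi})$.

In Theorem 2, $\varphi=\pi/4$, $W_Q=W_H=\mathrm e^{-\pi}/(1+\mathrm e^{-\pi})$ and $\kappa=\mathrm e^{-\pi}$. The predicted instant $3\pi/4-\arctan\mathrm e^{-\pi}$ has the same tangent. Direct integration shows that the exponential part of $e=r-x$ has harmonics
$$
\frac{2j}{\pi}\,\frac{x(t_*)\,\mathrm e^{-jnt_*}}{1+jn},
$$
in agreement with (5) for $F(s)=1/(s+1)$.

**Example 2** (The coefficient of $W_H$). Take $K=1$, $G=0$, $A_R=-1$ and $B_R=1$. Resets occur at the multiples of $\pi$, so $\varepsilon=\kappa=0$ and no approximation is involved. Integrating $\dot x=-x+\sin t$ from $x(0^+)=0$ gives $x(\pi)=(1+\mathrm e^{-\pi})/2$. Formula (7) gives $\hat x=\tfrac12(1-W_H)^{-1}$ with $W_H=\mathrm e^{-\pi}/(1+\mathrm e^{-\pi})$, which is the same value. With $0.5\,W_H$ the values differ.

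## 7 Conclusion

For a stable base-linear loop in a half-wave symmetric steady state with finitely many resets per period, the description of [2] follows from one balance of flow and jumps. Its open-loop quantities cancel through $\theta_D\zeta=(2\omega/\pi)(I-A_\rho)$, which is why no virtual open-loop experiment is needed. Under the conditions of Theorem 2, matching over a half period gives the corrected $\delta$-CL formula with an error bound. With two resets per period that formula becomes exact when the arcsine is replaced by an arctangent and the reset state is multiplied by $\cos\Phi$.
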